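# THE SIZE OF IDEAL PIECEWISE MULTILINEAR RELAXATIONS WITH AND WITHOUT LINKING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard formulations of the piecewise polyhedral relaxation of a multilinear term in $d$ variables, with $K$ intervals per axis, use about $K^d$ convex multipliers. For fixed $d$, we ask how many inequalities are needed if the LP relaxation must project onto the convex hull, interval indicators included, up to an error $\varepsilon$ in the product variables. On the uniform partition of the unit cube, we prove that a formulation with linking variables for all pairwise products needs $K^{d-3-o(1)}$ inequalities. This holds even for $\varepsilon=K^{-2}$, the order of the error of the relaxation itself, while $K^{d-1+o(1)}$ inequalities suffice for $\varepsilon=0$. For a single term of degree $d\ge3$ without linking variables, and $\varepsilon=K^{-2\gamma}$ with $\gamma>0$ fixed, we determine the optimal size for the worst regular partition. It is $K^{\tau+o(1)}$, where $\tau=\max\{1,\min\{2\gamma,1+\gamma,\lceil d/2\rceil\}\}$. Thus, at accuracy $K^{-2}$, linking raises the exponent from $2$ to $d-O(1)$. All lower bounds are unconditional. The proof of the first also shows that polyhedral $\varepsilon$-approximations of the positive semidefinite cone of any fixed order at least three need size $\varepsilon^{-\Omega(1)}$.

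**Key words.** Multilinear optimization, Piecewise relaxations, Linking constraints, Extended formulations, Nonnegative rank

**AMS subject classifications.** 90C11, 90C26, 52B12, 68Q17

## 1. Introduction.

We study a basic component of relaxations for multilinear optimization. Let $d\ge2$, let $\mathcal F$ be a family of subsets of $[d]:=\{1,\dots,d\}$, each with at least two elements, and consider the equations

$$\mu_S=\prod_{v\in S}z_v,\qquad\forall S\in\mathcal F.\tag{1.1}$$

Discretization points $-1\le a_{v,1}<\dots<a_{v,D_v}\le1$ divide the range of $z_v$ into at most $K$ intervals. The products of these intervals form a *regular partition*. The *uniform partition* divides each axis of $[0,1]^d$ into $K$ equal intervals. A unit vector $\boldsymbol x_v$ selects the interval $[a_{v,k},a_{v,k+1}]$ for which $x_{v,k}=1$.

The *piecewise polyhedral relaxation* $X$ is the set of points $(\boldsymbol z,\boldsymbol\mu,\boldsymbol x)$ such that $(\boldsymbol z,\boldsymbol\mu)$ lies in the convex hull of the solutions of (1.1) over the box selected by $\boldsymbol x$. On the uniform partition, the largest violation of (1.1) in $X$ is of order $K^{-2}$.

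A *formulation* is a linear system in $(\boldsymbol z,\boldsymbol\mu,\boldsymbol x)$ and auxiliary variables whose solutions with binary $\boldsymbol x$ project onto $X$. The *size* of a linear system is its number of inequalities. A polyhedron $R$ is an *$\varepsilon$-approximation* of a polytope $P$ if $P\subseteq R$ and each point of $R$ can be moved into $P$ by changing only $\boldsymbol\mu$, by at most $\varepsilon$ per coordinate. A formulation is *$\varepsilon$-ideal* if its LP relaxation projects onto an $\varepsilon$-approximation of $\operatorname{conv}X$.

A locally ideal formulation, that is, one whose LP relaxation has binary $\boldsymbol x$ at all extreme points, is $0$-ideal. Conversely, a $0$-ideal formulation gives the same bounds as a locally ideal one throughout a search that branches on $\boldsymbol x$, although it may have fractional extreme points before projection. Our lower bounds apply to both notions. Our constructions are ideal in the projected sense.

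Sundar et al. [19] formulate the case $\mathcal F=\{[d]\}$ of a *single term* with one multiplier per grid point, and raise the exponential growth of this model as a subject for further work. The logarithmic formulations of [14] keep these multipliers, and the relaxations of [21] are also generated by corner points. He and Tawarmalani [12] use supermodularity to obtain ideal formulations without such multipliers, through exponentially many inequalities that can be separated efficiently.

Kim, Richard, and Tawarmalani [15] give a locally ideal formulation of size $O(K^d)$. They also introduce *linking variables* $\mu_S$ for products that are shared by several terms, and report an order-of-magnitude speed-up from them; see [6] for the strength of such linking when there is no partition. With one multiplier per grid point, a linking variable costs a single equation. It is natural to ask whether all these multipliers are needed, and whether linking remains cheap once they are removed. The extension complexity bound of [8], invoked in [15], grows with the number of variables and says nothing about the dependence on $K$.

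We answer these questions for fixed $d$ and growing $K$. Our contributions are (i) a lower bound for formulations with linking variables that is within a factor $K^{2+o(1)}$ of optimal on the uniform partition (Theorem 3.1 and Proposition 2.3), and (ii) the exact worst-case exponent for a single term at every polynomial accuracy (Theorem 4.1). Table 1 shows two special cases.

*Table 1: Optimal size for fixed $d\ge3$, up to factors $K^{o(1)}$.*

| Family $\mathcal F$ | $\varepsilon=K^{-2}$, uniform partition | $\varepsilon=0$, worst partition with $\lceil d\log_2K\rceil$-bit points |
|---|---|---|
| Single term | $K^2$ | $K^{\lceil d/2\rceil}$ |
| Contains all pairs | between $K^{d-3}$ and $K^{d-1}$ | between $K^{d-3}$ and $K^{d-1}$ |

We use two standard facts. An *extension* of a polyhedron is a linear system whose solution set projects onto it.

* **(F1)** [2] If nonempty polytopes have extensions of sizes $m_i$, then the convex hull of their union has an extension of size $\sum_i(m_i+1)$.
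* **(F2)** [20, 5] Let $R$ have an extension of size $m$. A matrix obtained by evaluating affine functions that are nonnegative on $R$ at points of $R$ has *nonnegative rank* at most $m+1$. That is, it is a sum of $m+1$ products of a nonnegative function of the row and a nonnegative function of the column.

Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$ and on other parameters declared to be fixed.

## 2. Formulations.

In this section, we prove the upper bounds. We first pass from $X$ to a polytope of marginals, and then build all formulations from one-dimensional transportation problems.

### 2.1. Reduction to Marginals.

Let $P$ be the set of points $(\boldsymbol\pi,\boldsymbol\mu)$ for which there are random indices $k_1,\dots,k_d$ such that $k_v$ has distribution $\boldsymbol\pi_v$ and $\mu_S=\mathbb E\prod_{v\in S}a_{v,k_v}$ for all $S\in\mathcal F$. This polytope has one vertex per grid point.

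**Lemma 2.1.** *(i) If an $\varepsilon$-approximation of $P$ has an extension of size $m$, then $X$ has an $\varepsilon$-ideal formulation of size $m+O(K)$.*

*(ii) Choose a nonempty set of left endpoints of intervals on each axis, and define $P'$ like $P$ using only these points. If $X$ has an $\varepsilon$-ideal formulation of size $m$, then an $\varepsilon$-approximation of $P'$ has an extension of size at most $m$.*

*Proof.* (i) As in [15], introduce $\boldsymbol\rho\ge0$ and impose

$$\pi_{v,k}=\rho_{v,k-1,\mathrm{ub}}+\rho_{v,k,\mathrm{lb}},\qquad x_{v,k}=\rho_{v,k,\mathrm{lb}}+\rho_{v,k,\mathrm{ub}},\qquad z_v=\sum_ka_{v,k}\pi_{v,k},$$

where variables for nonexistent intervals are zero. Given a random grid point, we can choose an incident interval on each axis in the proportions prescribed by $\boldsymbol\rho$. Hence these constraints and $(\boldsymbol\pi,\boldsymbol\mu)\in P$ describe $\operatorname{conv}X$. Replacing $P$ by an $\varepsilon$-approximation gives an $\varepsilon$-approximation of $\operatorname{conv}X$.

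To make the system exact for binary $\boldsymbol x$, add variables $y_{\sigma,S}\in[-1,1]$ for $\sigma\in\{0,1\}^d$ and $S\subseteq[d]$. Require $(y_{\sigma,\emptyset})_\sigma$ to be a probability vector, $z_v=\sum_\sigma y_{\sigma,\{v\}}$, $\mu_S=\sum_\sigma y_{\sigma,S}$ for $S\in\mathcal F$, and

$$|y_{\sigma,S}-a_{v,k+\sigma_v}\,y_{\sigma,S\setminus\{v\}}|\le2(1-x_{v,k}),\qquad\forall\sigma,\ \forall k,\ \forall S\ne\emptyset,\ v=\max S.$$

When each $\boldsymbol x_v$ is a unit vector, these $O(K)$ constraints are solvable exactly on $X$. By convexity they cut off no point of $\operatorname{conv}X$.

(ii) Impose $z_v=\sum_ka_{v,k}x_{v,k}$, and $x_{v,k}=0$ whenever $a_{v,k}$ was not chosen. These equations define a face of $\operatorname{conv}X$ that is a copy of $P'$, with $\boldsymbol x$ in the role of $\boldsymbol\pi$. They do not involve $\boldsymbol\mu$, so they turn an $\varepsilon$-approximation of $\operatorname{conv}X$ into one of this face. ∎

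### 2.2. Exact Formulations.

A *coupling* of two distributions is a joint distribution having them as marginals.

**Lemma 2.2.** *Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be lists of at most $M$ integers of absolute value at most $2^B$, where $M,B\ge2$. Let $T(\boldsymbol\pi,\boldsymbol\pi')$ be the maximum of $\mathbb E[\alpha_i\beta_j]$ over couplings of $i\sim\boldsymbol\pi$ and $j\sim\boldsymbol\pi'$. The hypograph of $T$ has an extension of size $O(B^2M\log M)$. So does the epigraph of the corresponding minimum.*

*Proof.* Sort both lists increasingly and set $y_p=\sum_{i>p}\pi_i$ and $y'_q=\sum_{j>q}\pi'_j$. Up to an affine function of the marginals, $\mathbb E[\alpha_i\beta_j]$ equals

$$\sum_{p,q}(\alpha_{p+1}-\alpha_p)(\beta_{q+1}-\beta_q)\Pr[i>p,\ j>q].$$

Each probability is at most $\min\{y_p,y'_q\}=(y_p+y'_q-|y_p-y'_q|)/2$, and the monotone coupling attains all these bounds. Expand the increments of $\boldsymbol\alpha$ and $\boldsymbol\beta$ in binary. Then $-T$ is an affine function plus a nonnegative combination of $O(B^2)$ sums

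$$\sum_{p\in I,\,q\in J}|y_p-y'_q|=H(\boldsymbol y_I,\boldsymbol y'_J)-H(\boldsymbol y_I)-H(\boldsymbol y'_J),\qquad H(\boldsymbol u):=\sum_{i<j}|u_i-u_j|.$$

The last two terms are linear because $\boldsymbol y$ and $\boldsymbol y'$ are sorted. On $\mathbb R^r$, $H$ is the support function of the permutahedron whose vertices are the permutations of $(2i-r-1)_{i\in[r]}$. This polytope has an extension of size $O(r\log r)$ [9]. By LP duality, so does the epigraph of $H$. For the minimum, negate $\boldsymbol\alpha$. ∎

**Proposition 2.3.** *Suppose that the discretization points are rational with a common denominator at most $2^B$, where $B\ge2$. Then $X$ has a $0$-ideal formulation of size $O(K^{d-1}B^2\log K)$ for every $\mathcal F$, and of size $O(K^{\lceil d/2\rceil}B^2\log K)$ for a single term. For arbitrary points and $0<\varepsilon\le1/2$, there are $\varepsilon$-ideal formulations of these sizes with $B=O(\log(1/\varepsilon))$.*

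*Proof.* Consider the face of $P$ on which $k_1,\dots,k_{d-2}$ are fixed. At its vertices, every $\mu_S$ is a fixed multiple of $1$, $z_{d-1}$, $z_d$, or $z_{d-1}z_d$. Lemma 2.2 gives an extension of this face of size $O(KB^2\log K)$. Now apply (F1) to these $O(K^{d-2})$ faces.

For a single term we meet in the middle, as in [13]. Introduce one distribution on the grid of the first $\lceil d/2\rceil$ axes and one on the grid of the remaining axes, with marginals $\boldsymbol\pi_v$. Require $\mu_{[d]}$ to lie between the minimum and the maximum of Lemma 2.2, applied to the two scaled lists of partial products. This describes $P$.

For arbitrary points, round to multiples of $1/\lceil d/\varepsilon\rceil$. This changes each product by at most $\varepsilon/2$. Enlarge the resulting polytope by $\varepsilon/2$ in each coordinate of $\boldsymbol\mu$. In all cases, Lemma 2.1(i) completes the proof. ∎

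### 2.3. Approximate Formulations for a Single Term.

We next give a formulation whose exponent does not depend on $d$. Discretizing partial products is a familiar idea; see [1] for related approximation algorithms for multimarginal transport. Direct rounding needs about $1/\varepsilon$ states. A regularization in the style of [17] reduces this number to about $\varepsilon^{-1/2}$.

**Proposition 2.4.** *For a single term, any regular partition, and $0<\varepsilon\le1/2$, there is an $\varepsilon$-ideal formulation of size $O\big((K+M\min\{K,M\})\log^4(KM)\big)$, where $M=\lceil\varepsilon^{-1/2}\rceil$.*

*Proof.* It suffices to construct an $O(\varepsilon)$-approximation of $P$. By applying (F1) to the at most $2^d$ sign patterns, we may assume that all points are nonnegative. Let $s_{v,k}$ be $\ln\max\{a_{v,k},\varepsilon\}$ rounded down to a multiple of $M^{-2}$. For a grid point, write $s_v=s_{v,k_v}$ and $s=\sum_vs_v\le0$. Its product differs from $e^s$ by at most $2d\varepsilon$. We must therefore model the minimum of $\mathbb E\,\phi(s)$ given $\boldsymbol\pi$, up to $O(\varepsilon)$, for $\phi=\exp$ and for $\phi=-\exp$.

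Put $y_0=0$ and define

$$\psi(y)=\max_{s'\le0}\{\phi(s')-(y-s')^2\},\qquad c(\boldsymbol s,\boldsymbol y)=d\sum_{v=1}^d(y_v-y_{v-1}-s_v)^2+\psi(y_d).$$

The Cauchy–Schwarz inequality gives $c(\boldsymbol s,\boldsymbol y)\ge(y_d-s)^2+\psi(y_d)\ge\phi(s)$ for all $\boldsymbol y$.

Conversely, choose multiples $y_v$ of $1/M$ such that $y_v-y_{v-1}=s_v-\phi'(s)/(2d)+\eta_v$ with $|\eta_v|\le1/(2M)$, and let $\eta=\sum_v\eta_v$. The function maximized in $\psi(y_d)$ has derivative $2\eta$ at $s$, and second derivative at most $-1$. Hence $\psi(y_d)\le\phi(s)-(y_d-s)^2+2\eta^2$, and

$$c(\boldsymbol s,\boldsymbol y)\le\phi(s)+d\sum_v\eta_v^2+\eta^2\le\phi(s)+d^2\varepsilon/2.$$

These $y_v$ lie in a fixed set $Y$ of $O(M\log M)$ consecutive multiples of $1/M$. It thus suffices to model the epigraph of the minimum of $\mathbb E\,c(\boldsymbol s,\boldsymbol y)$ over joint distributions of $\boldsymbol k$ and $\boldsymbol y\in Y^d$ with $k_v\sim\boldsymbol\pi_v$.

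If $K\le M$, introduce the distributions of $y_v$ and of $(y_{v-1},k_v)$, with consistent marginals. Model the $v$th square by the least expected squared distance in a coupling of $y_{v-1}+s_v$ and $y_v$. Only the cross term depends on the coupling, so Lemma 2.2 applies, with lists of length $O(K|Y|)$ and $B=O(\log M)$. Any such couplings are realized simultaneously by sampling $k_1,y_1,k_2,y_2,\dots$ in turn. The model is therefore exact.

If $K>M$, introduce instead consistent distributions of the pairs $(y_{v-1},y_v)$, using $O(|Y|^2)$ variables. Apply Lemma 2.2 to couplings of $y_v-y_{v-1}$ and $s_v$. These are realized by first sampling $\boldsymbol y$ and then each $k_v$. Lemma 2.1(i) gives the stated size in both cases. ∎

## 3. A Lower Bound With Linking Variables.

In this section, we show that the savings available for a single term largely disappear when the pairwise products must be retained. Let $\nu=\max\{d-3,(d-1)/2\}$.

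**Theorem 3.1.** *Fix $d\ge2$ and let $\mathcal F$ contain all pairs. If all intervals of a regular partition of $[0,1]^d$ have length at most $h$, and $\varepsilon\le h^2$, then every $\varepsilon$-ideal formulation has size at least $h^{-\nu+o(1)}$ as $h\to0$. In particular, on the uniform partition, every $K^{-2}$-ideal formulation has size at least $K^{d-3-o(1)}$.*

On the polytope $P'$ of Lemma 2.1, the indicators express the squares $z_v^2$ and the linking variables express the products $z_uz_v$. A formulation must therefore nearly imply that every squared affine function of $\boldsymbol z$ is nonnegative. The corresponding matrix in (F2) vanishes to second order where a point meets a hyperplane. We show that nonnegative rank-one matrices cannot vanish in this way, apart from a small error.

Let $N=2^n$ and $G=\{0,\dots,N-1\}^d$. We consider matrices with rows $(\boldsymbol\theta,s)$, where $\boldsymbol\theta\in G$ and $s\in\mathbb Z\cap[-N,(d+1)N]$, and with columns $\boldsymbol z\in G$. With each entry we associate

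$$t=\boldsymbol\theta^\intercal\boldsymbol z/N-s.$$

We fix $\delta\in(0,1)$, set $L=N^\delta$, and assume that $N$ is large.

### 3.1. Good and Bad Intervals.

Let $\varphi$ be the multiple of $(\sin(\pi u/2)/u)^4$ with integral one. It is even and nonnegative, $\varphi(u)\lesssim(1+|u|)^{-4}$, and $\hat\varphi(\xi)=\int e^{-2\pi i\xi u}\varphi(u)\,du$ vanishes for $|\xi|\ge1$. Fix an integer $k\ge1+(d+1)/\delta$ and set $c_0=40^{-k-1}$.

Divide $\mathbb R$ into intervals $I=[iL,(i+1)L)$, $i\in\mathbb Z$. Let $I^*$ be the concentric interval of length $5L$. For a finite nonnegative measure $p$ on $\mathbb R$, call $I$ *good* if $p*\varphi\ge c_0\,p(I)/L$ on $I^*$ outside a set of measure at most $L$. Otherwise call $I$ *bad*.

**Lemma 3.2.** *For every finite nonnegative measure $p$,*

$$\sum_{I\text{ bad}}p(I)^2\lesssim L\int_{L^{-2}\le|\xi|\le1}|\hat p(\xi)|^2\,d\xi+N^{-d-1}p(\mathbb R)^2.$$

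*Proof.* Write $p*\varphi=p_{\rm lo}+p_{\rm hi}$, where $p_{\rm lo}$ contains the frequencies $|\xi|<L^{-2}$. The $k$th derivative of $p_{\rm lo}$ is $O(L^{-2k}p(\mathbb R))$. On $I^*$, therefore, $p_{\rm lo}$ is within $O(L^{-k}p(\mathbb R))$ of a Taylor polynomial $Q$ of degree less than $k$. The difference $E=p*\varphi-Q$ satisfies

$$\|E\|_{L^1(I^*)}\lesssim L^{1/2}\|p_{\rm hi}\|_{L^2(I^*)}+N^{-d-1}p(\mathbb R).\tag{3.1}$$

We claim that $I$ is good if $\|E\|_{L^1(I^*)}\le c_0p(I)/2$. We may assume $p(I)>0$. Since $\int_{I^*}p*\varphi\ge p(I)/2$, we have $\max_{I^*}|Q|\ge p(I)/(20L)$. The Remez inequality [4] gives $\max_{I^*}|Q|\le(4|I^*|/|A|)^{k-1}\sup_A|Q|$ for every $A\subseteq I^*$ of positive measure. Hence $|Q|\ge2c_0p(I)/L$ outside a set of measure at most $L/2$. By Markov's inequality, $|E|\le c_0p(I)/L$ outside another such set. As $p*\varphi\ge0$, the claim follows.

For bad $I$, the mass $p(I)$ is thus at most a constant times one of the two terms on the right of (3.1). Where it is the first, square, sum over $I$, and use Plancherel's theorem. Where it is the second, multiply by $p(I)$ and sum over $I$. ∎

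### 3.2. An Inequality for Nonnegative Rank-One Matrices.

The next result is the main step. Splitting into high and low frequencies is common in incidence geometry; see [11]. Here we apply it to the rows and to the columns at complementary scales, and choose the scale separately for each entry. Norms of functions on finite sets are Euclidean.

**Proposition 3.3.** *For all nonnegative functions $f(\boldsymbol\theta,s)$ and $g(\boldsymbol z)$,*

$$\sum_{|t|\le L}fg\ \lesssim\ nL\sum\frac{fg}{(1+|t|)^4}+nL^{2d+1}N^{d/2}\|f\|\,\|g\|,\tag{3.2}$$

*where the sums run over the entries of the matrix.*

*Proof.* For $j=0,\dots,n$, let $\boldsymbol\theta^j$ be $\boldsymbol\theta$ rounded down coordinatewise to multiples of $2^{n-j}$. Let $\boldsymbol z^j$ be $\boldsymbol z$ rounded down to multiples of $2^j$. Define

$$u_j=(\boldsymbol\theta^j)^\intercal\boldsymbol z/N,\qquad u'_j=s-(\boldsymbol\theta-\boldsymbol\theta^j)^\intercal\boldsymbol z^j/N.$$

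Then

$$t-(u_j-u'_j)=(\boldsymbol\theta-\boldsymbol\theta^j)^\intercal(\boldsymbol z-\boldsymbol z^j)/N\in[0,d).\tag{3.3}$$

A *block of level $j$* is a submatrix obtained by fixing $\boldsymbol\theta^j$ and $\boldsymbol z^j$. On a block, $u_j$ depends only on the column and $u'_j$ only on the row. We attach two measures to the block. The measure $p$ puts mass $g(\boldsymbol z)$ at $u_j$ for each of its columns. The measure $q$ puts mass $f(\boldsymbol\theta,s)$ at $u'_j$ for each of its rows.

We first show that, summing over all blocks of level $j$,

$$\sum_{\text{blocks}}\ \sum_{I\text{ bad for }p}p(I)^2\lesssim L^{2d+1}2^{jd}\|g\|^2,\qquad\sum_{\text{blocks}}\ \sum_{I\text{ bad for }q}q(I)^2\lesssim L^{2d+1}2^{(n-j)d}\|f\|^2.\tag{3.4}$$

The large sieve inequality [18] states that $\sum_r|\sum_{y=0}^{B-1}c_ye^{2\pi i\omega_ry}|^2\le(B+1/\Delta)\|c\|^2$ when the $\omega_r$ are $\Delta$-separated modulo one. Applying it in each coordinate gives, for $0<|\xi|\le1$,

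$$\sum_{\boldsymbol y}\Big|\sum_{\boldsymbol y'}c(\boldsymbol y')e^{2\pi i\xi\boldsymbol y^\intercal\boldsymbol y'/B}\Big|^2\le(2B/|\xi|)^d\|c\|^2,\tag{3.5}$$

where $\boldsymbol y$ and $\boldsymbol y'$ range over $\{0,\dots,B-1\}^d$.

For $p$, fix $\boldsymbol z^j$ and apply (3.5) with $B=2^j$, $\boldsymbol y=\boldsymbol\theta^j/2^{n-j}$, $\boldsymbol y'=\boldsymbol z-\boldsymbol z^j$, and coefficients $g(\boldsymbol z)$. For $q$, fix $\boldsymbol\theta^j$ and apply it with $B=2^{n-j}$, $\boldsymbol y=\boldsymbol z^j/2^j$, $\boldsymbol y'=\boldsymbol\theta-\boldsymbol\theta^j$, and coefficients $\sum_sf(\boldsymbol\theta,s)e^{-2\pi i\xi s}$. The squared modulus of such a coefficient has integral $2\sum_sf(\boldsymbol\theta,s)^2$ over $[-1,1]$. This bounds the sum of the integrals in Lemma 3.2 as required.

The matrix has $O(N^{d+1})$ rows and columns. By the Cauchy–Schwarz inequality, the last term in Lemma 3.2 is thus at most a constant times the sum of $g^2$ over the columns, or of $f^2$ over the rows, of the block. Each column lies in $2^{jd}$ blocks and each row in $2^{(n-j)d}$ blocks. This proves (3.4).

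At level $0$, each $p$ is a single atom. At level $n$, each $q$ has one atom per integer $s$, so that $\sum_Iq(I)^2\le(L+1)\sum_sf(\boldsymbol\theta,s)^2$. Hence (3.4) remains true if we declare *all* intervals bad for $p$ at level $0$ and bad for $q$ at level $n$. We do so. We call an entry *$p$-good at level $j$* if $u_j$ lies in a good interval for the measure $p$ of its block. We define *$q$-good* similarly using $u'_j$.

Consider the entries with $|t|\le L$ that are both $p$-good and $q$-good at level $j$. By (3.3), the intervals $I\ni u_j$ and $J\ni u'_j$ have indices differing by at most two, so $|I^*\cap J^*|\ge3L$. Since both are good,

$$\int_{I^*}(p*\varphi)(q*\varphi)\ge c_0^2\,p(I)q(J)/L.$$

Within a block, the sum of $fg$ over these entries is therefore at most a constant times

$$L\int_{\mathbb R}(p*\varphi)(q*\varphi)=L\sum_{\text{block}}fg\cdot(\varphi*\varphi)(u_j-u'_j)\lesssim L\sum_{\text{block}}\frac{fg}{(1+|t|)^4}.$$

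Summing over blocks and levels gives the first term of (3.2).

Consider now any other entry with $|t|\le L$. Let $j$ be the last level at which it is $p$-bad, and let $j'=\min\{j+1,n\}$. The entry is $q$-bad at level $j'$. Indeed, if $j<n$ then it is $p$-good at level $j'$, and if $j=n$ this holds by our convention.

For given $j$, fix $\boldsymbol\theta^{j'}$ and $\boldsymbol z^j$. This determines a block of level $j$, with column measure $p$, and a block of level $j'$, with row measure $q$. The submatrix we have fixed consists of the columns of the first block and the rows of the second. On it, $u_{j'}-u_j=(\boldsymbol\theta^{j'}-\boldsymbol\theta^j)^\intercal\boldsymbol z/N$ varies by less than $d$. By (3.3) at level $j'$, the condition $|t|\le L$ forces $u_j-u'_{j'}$ to be within $L+2d$ of a constant. Each interval for $p$ is thus paired with $O(1)$ intervals for $q$, and conversely. The entries under consideration contribute at most a constant times

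$$\Big(\sum_{I\text{ bad for }p}p(I)^2\Big)^{1/2}\Big(\sum_{J\text{ bad for }q}q(J)^2\Big)^{1/2}.$$

Each block arises from at most $2^d$ choices of $(\boldsymbol\theta^{j'},\boldsymbol z^j)$. By the Cauchy–Schwarz inequality and (3.4), the sum over all choices is $O(L^{2d+1}N^{d/2}\|f\|\,\|g\|)$. Summing over $j$ gives the second term of (3.2). ∎

### 3.3. Proof of the Lower Bound.

**Proposition 3.4.** *Fix $C>0$. Every nonnegative matrix $W$ that satisfies $\big|\sqrt W-|t|\big|\le C$ entrywise has nonnegative rank at least $N^{\nu-o(1)}$.*

*Proof.* For fixed $\boldsymbol\theta$ and $\boldsymbol z$, the values of $t$ form a progression with step one that covers $[-L,L]$ and has length $O(N)$. Hence

$$\sum_{|t|\le L}(W-1)\gtrsim L^3N^{2d},\qquad\sum\frac W{(1+|t|)^4}\lesssim N^{2d},\qquad\sum W\lesssim N^{2d+3}.\tag{3.6}$$

Let $W=\sum_{i=1}^mf_ig_i$ with nonnegative factors. We may assume that $m\le N^d$ and $\max g_i=1$, so that $f_i\lesssim N^2$. For $l=0,\dots,(d+3)n$, define

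$$g_{i,l}=g_i\,\mathbf 1[2^{-l-1}<g_i\le2^{-l}],\qquad f_{i,l}=f_i\,\mathbf 1[f_i\le2^{l+2}L^2].$$

Then $f_{i,l}g_{i,l}\le4L^2$, and $W':=\sum_{i,l}f_{i,l}g_{i,l}\le W$. Where $|t|\le L$, we have $f_ig_i\le W\le2L^2$, so the truncation of $f_i$ loses nothing. The omitted small values of $g_i$ contribute $O(1/N)$ in total. Thus $W'\ge W-1$ where $|t|\le L$.

Let $\Sigma=\sum_{i,l}\|f_{i,l}\|\,\|g_{i,l}\|$. Summing (3.2) over $(i,l)$ and using (3.6), we obtain

$$L^3N^{2d}\lesssim nLN^{2d}+nL^{2d+1}N^{d/2}\,\Sigma.$$

Since $n=o(L^2)$, it follows that $\Sigma\gtrsim N^{3d/2}L^{2-2d}/n$.

On the other hand, $\sum_{i,l}\|f_{i,l}\|^2\|g_{i,l}\|^2\le4L^2\sum W$, which gives $\Sigma\lesssim(mn)^{1/2}LN^{d+3/2}$. Bounding each summand separately gives $\Sigma\lesssim mnL^2N^{d+1/2}$. Together these yield $m\gtrsim N^\nu L^{-4d}n^{-3}$. As $L=N^\delta$ and $\delta$ is arbitrary, the result follows. ∎

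*Proof of Theorem 3.1.* Let $N$ be the largest power of two not exceeding $1/h$. Let $R$ be the $\varepsilon$-approximation of $P'$ given by Lemma 2.1(ii) when all left endpoints are chosen. For each row $(\boldsymbol\theta,s)$, the affine function

$$\sum_{v,k}(\theta_v^2a_{v,k}^2-2s\theta_va_{v,k})\pi_{v,k}+2\sum_{u<v}\theta_u\theta_v\mu_{\{u,v\}}+s^2+d^2$$

equals $(\boldsymbol\theta^\intercal\boldsymbol a-s)^2+d^2$ at the vertex associated with a grid point $\boldsymbol a$. Changing each coordinate of $\boldsymbol\mu$ by at most $\varepsilon\le N^{-2}$ changes it by at most $d^2$. It is therefore nonnegative on $R$.

For each column $\boldsymbol z$, choose a vertex of $P'$ whose grid point is within $1/N$ of $\boldsymbol z/N$ in each coordinate. The resulting matrix satisfies the assumption of Proposition 3.4 with $C=2d$. Now apply (F2). ∎

The second-order cone of fixed dimension has polyhedral approximations of size $O(\log(1/\varepsilon))$ [3]. Proposition 3.4 excludes this for semidefinite cones of fixed order at least three. The lower bounds of [5, 7] concern growing order instead.

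**Corollary 3.5.** *Fix $d\ge2$. Let $R$ be a polyhedron of symmetric matrices of order $d+1$ such that $\{Y:Y\succeq0\}\subseteq R\subseteq\{Y:Y+\varepsilon\operatorname{tr}(Y)I\succeq0\}$. Every extension of $R$ has size at least $\varepsilon^{-\nu/2+o(1)}$ as $\varepsilon\to0$.*

*Proof.* Let $N$ be the largest power of two not exceeding $\varepsilon^{-1/2}$. For $\boldsymbol y=(\boldsymbol\theta,-s)$, the function $\boldsymbol y^\intercal Y\boldsymbol y+\varepsilon\|\boldsymbol y\|^2\operatorname{tr}Y$ is nonnegative on $R$. At $Y=(\boldsymbol z/N,1)(\boldsymbol z/N,1)^\intercal$ it equals $t^2+O(1)$. Apply Proposition 3.4 and (F2). ∎

## 4. The Optimal Size for a Single Term.

In this section, we prove that the single-term formulations of section 2 have optimal exponents. Auxiliary notation is independent of that of section 3.

**Theorem 4.1.** *Fix $d\ge3$ and $\gamma>0$, and let $\mathcal F=\{[d]\}$. The maximum, over regular partitions with at most $K$ intervals per axis, of the minimum size of a $K^{-2\gamma}$-ideal formulation is $K^{\tau+o(1)}$, where*

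$$\tau=\max\big\{1,\ \min\{2\gamma,\ 1+\gamma,\ \lceil d/2\rceil\}\big\}.$$

*For $\gamma\le1$, the uniform partition attains this exponent. For $0$-ideal formulations and partitions whose points are multiples of $2^{-\lceil d\log_2K\rceil}$, the corresponding maximum is $K^{\lceil d/2\rceil+o(1)}$.*

For the lower bound, we place the points so that a prescribed value of the product encodes the parity checks of a linear code. We then prove a nonnegative rank bound for the code. The decomposition into spread sets and the hashing step below are adapted from lifting arguments in communication complexity [10, 16]. Those general theorems lose a constant factor in the exponent, which we avoid by repeated hashing and decoding.

### 4.1. A Family of Codes.

Fix positive integers $h,b,r$ with $b\le r$ and $(h-1)b<r\le hb$. Let $\ell=2h+1$ and fix a prime $p>\max\{2^\ell,\ell b\}$. Let $H=(H_1|\cdots|H_\ell)$ be an $r\times\ell b$ Vandermonde matrix over $\mathbb F_p$ with distinct nodes, divided into blocks of $b$ columns. Any $r$ columns are independent. The code $C=\ker H$ has dimension $k=\ell b-r$. Set $k_0=2(hb-r)$, so that $k-k_0=b+r$.

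The *support* of a codeword is the set of blocks on which it is nonzero. Let $\boldsymbol w^1,\dots,\boldsymbol w^q$ list the codewords whose support has more than $h$ blocks and that are not sums of two nonzero codewords with disjoint supports.

**Lemma 4.2.** *Every subspace $V\subseteq C$ of dimension greater than $k_0$ contains some $\boldsymbol w^j$.*

*Proof.* The codewords supported in $A\subseteq[\ell]$ form a space $C_A$ of dimension $\max\{0,|A|b-r\}$. Hence every nonzero codeword has at least $\max\{h,2\}$ nonzero blocks. We use that a vector space over $\mathbb F_p$ is not a union of fewer than $p$ proper subspaces.

Suppose that $V\subseteq C_A\oplus C_{[\ell]\setminus A}$ for some $A$ with $|A|=h$. Then $V\cap C_{[\ell]\setminus A}$ has dimension greater than $hb-r$. It thus contains a word that lies in no $C_{A'}$ with $|A'|=h$. This word has $h+1<2\max\{h,2\}$ nonzero blocks, so it is on the list.

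Otherwise, $V$ contains a word that lies in none of the spaces $C_A\oplus C_{[\ell]\setminus A}$ with $|A|=h$. Its support has more than $h$ blocks. If it split into two nonzero codewords with disjoint supports, one of them would have exactly $h$ nonzero blocks, a contradiction. ∎

For a subspace $V\subseteq C$, let $V^n$ be the set of $n\times\ell b$ matrices with rows in $V$. Let $U_v$ denote the $v$th block of a matrix $U$. A *test* is a function $c(U)=\sum_vc_v(U_v)$ that is nonnegative on $C^n$ and satisfies $-1\le c_v\le\ell$ for all $v$.

**Proposition 4.3.** *For every fixed $\delta>0$ there is $\zeta>0$ such that the following holds for all large $n$. Let $\Omega\subseteq C^n$, and suppose that $c(U)\le W(c,U)\le c(U)+\zeta$ for all tests $c$ and all $U\in\Omega$. Then $W$ has nonnegative rank at least $|\Omega|\,p^{-(k_0+2\delta)n}$.*

*Proof.* Define the constants $T=\lceil3\ell k^2/\delta\rceil$, $\vartheta=(2p^{kq})^{-T}$, and $\zeta=\vartheta p^{-kqT}/8$. Let $\xi=p^{-\delta n/k}$.

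*Step 1: Construction of tests.* Let $Z^j\in C^q$ have $j$th row $\boldsymbol w^j$ and all other rows zero. Define $\beta_v$ on $q\times b$ matrices by

$$\beta_v(0)=\frac1\ell,\qquad\beta_v(Z^j_v)=\frac1\ell-\frac1{|\operatorname{supp}\boldsymbol w^j|}\ \text{ if }Z^j_v\ne0,\qquad\beta_v=\ell\ \text{ elsewhere}.$$

The function $\beta(E)=\sum_v\beta_v(E_v)$ satisfies $\beta(0)=1$ and $\beta(Z^j)=0$. We claim that it is nonnegative on $C^q$. This is clear if a summand equals $\ell$. Otherwise, row $j$ of $E$ agrees with $\boldsymbol w^j$ on some blocks and vanishes on the rest. As this row is a codeword, it is $0$ or $\boldsymbol w^j$. No block of $E$ has two nonzero rows, while the supports of any two of the $\boldsymbol w^j$ intersect. So $E$ is $0$ or some $Z^j$, which proves the claim.

Let $\Lambda=(\Lambda_1,\dots,\Lambda_T)$ be a list of $q\times n$ matrices over $\mathbb F_p$, and write $\Lambda U=(\Lambda_iU)_{i\in[T]}$. For $Y=(Y^1,\dots,Y^T)\in(C^q)^T$, say that $U_v$ *decodes to* $E_v$ if $\Lambda_iU_v-Y^i_v=E_v$ for all but fewer than $T/\ell$ indices $i$. There is at most one such $E_v$. Set $c^Y_v(U_v)=\beta_v(E_v)$ if it exists, and $c^Y_v(U_v)=\ell$ otherwise.

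If all blocks of $U\in C^n$ decode, some index $i$ is exceptional for no block, and then $E=\Lambda_iU-Y^i\in C^q$. Hence $c^Y=\sum_vc_v^Y$ is a test. It equals $1$ if $\Lambda U=Y$. It equals $0$ if, for some $j$, we have $\Lambda_iU-Y^i=Z^j$ for all but fewer than $T/\ell$ indices $i$.

*Step 2: Spread sets.* Call a nonempty set $R\subseteq C^n$ *spread* if there is a subspace $V\subseteq C$ of dimension greater than $k_0$ with two properties. First, $R$ lies in a coset of $V^n$. Second, for each hyperplane $V'$ of $V$, every coset of $(V')^n$ contains at most $\xi|R|$ elements of $R$.

Every set $R$ with more than $p^{(k_0+\delta)n}$ elements has a spread subset. To see this, choose $V$ and a coset $A$ of $V^n$ that maximize $|R\cap A|\,\xi^{\dim V}$. Maximality gives the second property for $R\cap A$. It also gives $|R\cap A|\ge|R|\xi^k>p^{k_0n}$, so $\dim V>k_0$.

*Step 3: Hashing.* Let $R$ be spread, let $U^0\in R$, and choose $\Lambda$ uniformly at random. We claim that, with probability $1-O(p^{-3kn})$, the test $c^{\Lambda U^0}$ vanishes on at least $\vartheta|R|$ elements of $R$.

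By Lemma 4.2, pick $\boldsymbol w^j\in V$. Start with $R_0=R$. At step $i$, let

$$R_i=\{U\in R_{i-1}:\Lambda_i(U-U^0)=Z^j\}$$

if this set has at least $|R_{i-1}|/(2p^{kq})$ elements. Otherwise say that the step *fails* and let $R_i=R_{i-1}$. Always $|R_i|\ge\vartheta|R|$.

Condition on $\Lambda_1,\dots,\Lambda_{i-1}$ and let $U,U'$ be independent and uniform in $R_{i-1}$. A nontrivial character $\chi$ of $V^q$ is given by $q$ linear functionals on $V$, not all zero. Averaging over $\Lambda_i$ shows that

$$\mathbb E_{\Lambda_i}\big|\mathbb E_U\,\chi(\Lambda_i(U-U^0))\big|^2$$

is the probability that all these functionals vanish on all rows of $U-U'$. Since $R$ is spread, this is at most $\xi/\vartheta$. By Parseval's identity, the expected squared Euclidean distance between the distribution of $\Lambda_i(U-U^0)$ and the uniform distribution on $V^q$ is at most $\xi/\vartheta$. As $Z^j\in V^q$ and $|V^q|\le p^{kq}$, Markov's inequality shows that the step fails with conditional probability $O(\xi)$.

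At least $T/\ell$ steps therefore fail with probability $O(\xi^{T/\ell})=O(p^{-3kn})$. If fewer fail, the test vanishes on $R_T$. This proves the claim.

*Step 4: Counting.* Suppose that $W(c,U)=\sum_{i=1}^mf_i(c)g_i(U)$ with nonnegative factors and $m<|\Omega|p^{-(k_0+2\delta)n}$. Normalize $\max g_i=1$, so that $f_i\le\ell^2+1$. Discard the pairs $(i,U)$ with $g_i(U)\le1/(4m(\ell^2+1))$. For each $i$, divide the remaining $U$ into $O(n)$ classes on which $g_i$ varies by a factor of at most two. By Step 2, each class splits into spread sets and a remainder with at most $p^{(k_0+\delta)n}$ elements.

There are at most $m|\Omega|\le p^{2kn}$ pairs $(i,U)$. We can thus fix $\Lambda$ so that the conclusion of Step 3 holds for each of these spread sets and each of its elements. Since $c^{\Lambda U}(U)=1$,

$$|\Omega|\le\sum_i\sum_{U\in\Omega}f_i(c^{\Lambda U})g_i(U).\tag{4.1}$$

The discarded pairs contribute at most $|\Omega|/4$ to the right-hand side. The remainders contribute $O(mnp^{(k_0+\delta)n})=o(|\Omega|)$. For a spread set $R$ obtained from $g_i$ and any $Y$, Step 3 gives

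$$\sum_{U\in R:\,\Lambda U=Y}f_i(c^Y)g_i(U)\le\frac2\vartheta\sum_{U\in R:\,c^Y(U)=0}f_i(c^Y)g_i(U).$$

Sum over $R$, over $i$, and over the $p^{kqT}$ values of $Y$. Since $W(c^Y,U)\le\zeta$ wherever $c^Y(U)=0$, the spread sets contribute at most $2p^{kqT}\zeta|\Omega|/\vartheta=|\Omega|/4$. This contradicts (4.1) for large $n$. ∎

### 4.2. Encoding the Code in a Product.

*Proof of Theorem 4.1.* The upper bounds follow from Propositions 2.3 and 2.4. On the uniform partition, the size is $\Omega(K)$ by (F2), applied to the inequalities $x_{1,k}\ge0$. For the other lower bounds, take a code as in section 4.1 with $\ell\le d$, fix a small $\delta>0$, and let $M=(\ell p)^{rn}$.

For an $n\times b$ matrix $U_v$, let $N_v(U_v)<M$ be the integer whose digits in base $\ell p$ are the $rn$ entries of $U_vH_v^\intercal$, represented in $\{0,\dots,p-1\}$. The map $N_v$ is injective because $b\le r$. No carries occur in $N(U)=\sum_vN_v(U_v)$. Hence $U\in C^n$ exactly when all digits of $N(U)$ are divisible by $p$, and $N$ takes at most $\ell^{rn}$ values on $C^n$. For a most frequent such value $N^*$,

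$$\Omega:=\{U:N(U)=N^*\}\subseteq C^n,\qquad|\Omega|\ge p^{kn}\ell^{-rn}.$$

Let $\omega\in(0,1/(2d))$ be a small constant. Suppose that a partition of $[0,1]^d$ has, for each $v\le\ell$ and each $U_v$, a left endpoint $a$ on axis $v$ with

$$|2M\ln a+N_v(U_v)|\le\omega.\tag{4.2}$$

Suppose also that each axis $v>\ell$ has a left endpoint with $|2M\ln a|\le\omega$. Apply Lemma 2.1(ii) to these points. The vertices of $P'$ correspond to the $n\times\ell b$ matrices $U$.

At a vertex, let $s$ be the sum of the logarithms of its $d$ points, and let $s^*=-N^*/(2M)$. Both lie in $[-d,0]$. The quantity $s$ is linear in $\boldsymbol\pi$, so

$$F=\mu_{[d]}-e^{s^*}(1+s-s^*)$$

is affine in $(\boldsymbol\pi,\boldsymbol\mu)$. At vertices, $\mu_{[d]}=e^s$, and thus $e^{-d}(s-s^*)^2/2\le F\le(s-s^*)^2/2$. By (4.2),

$$0\le F\le\frac{d^2\omega^2}{8M^2}\ \text{ on }\Omega,\qquad F\ge\frac{e^{-d}}{32M^2}\ \text{ at all other vertices}.$$

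Let $\Gamma=32de^dM^2$. Every test $c$ is linear in $\boldsymbol\pi$, nonnegative on $\Omega$, and at least $-d$ at every vertex. Hence $c+\Gamma(F+\varepsilon)$ is nonnegative on any $\varepsilon$-approximation of $P'$. If $\omega$ is small enough and $\varepsilon=o(M^{-2})$, this function exceeds $c$ by at most $\zeta$ on $\Omega$ for large $n$. By Proposition 4.3 and (F2), the size $m$ of any $\varepsilon$-ideal formulation satisfies

$$m+1\ge p^{(b+r-\kappa r-2\delta)n},\qquad\text{where }\kappa=\log_p\ell\text{ and }M=p^{(1+\kappa)rn}.\tag{4.3}$$

By taking $p$ large, we can make $\kappa$ as small as we wish.

Suppose that $\gamma\le1$. Take $h=b=r=1$ and the largest $n$ with $M\le K^{\gamma-\delta}$. Then $K^{-2\gamma}=o(M^{-2})$. Since $M=o(K)$, the uniform partition contains the required points. As $\kappa,\delta\to0$, the exponent of $K$ in (4.3) tends to $2\gamma$.

Suppose that $\gamma>1$, and let $\gamma'=\min\{\gamma,\lceil d/2\rceil-1\}\ge1$. Choose $r/b\in[1,\gamma']$ with $r/b<\gamma$, as close to $\gamma'$ as desired, and let $h=\lceil r/b\rceil$. Then $\ell\le d$. Take the largest $n$ with $p^{bn}\le K-1$, so that the required points fit in a partition with at most $K$ intervals per axis. For small $\kappa$, we have $M\le K^{(1+\kappa)r/b}=o(K^\gamma)$, and (4.3) applies. Its exponent of $K$ tends to $1+r/b$ as $\kappa,\delta\to0$. Letting $r/b\to\gamma'$ gives $\tau$.

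Finally, $M=o(K^d)$ in this construction, so the points can be chosen to be multiples of $2^{-\lceil d\log_2K\rceil}$. Taking $\gamma=d$ proves the lower bound for $0$-ideal formulations. ∎

## 5. Conclusion.

For fixed degree, we bounded the size of formulations of piecewise multilinear relaxations that are exactly or nearly ideal after projection. For a single term we found the optimal worst-case exponent at every polynomial accuracy. At accuracy $K^{-2}$ it equals $2$ for all $d\ge3$. When all pairwise linking variables are present, the exponent on the uniform partition lies between $d-3$ and $d-1$. The formulation of [15] is then within a factor $K^{3+o(1)}$ of the smallest possible, and for $d\ge6$ linking provably increases the exponent at accuracy $K^{-2}$.

We have not closed the gap of at most two in the exponent with linking variables. We also have not determined the exponent for an exact single term on the uniform partition when $d\ge5$, or whether our upper bounds can be attained without fractional extreme points in the extended space. The results are asymptotic in $K$, and the formulations have not been tested computationally.

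## REFERENCES

[1] J. M. Altschuler and E. Boix-Adserà, *Polynomial-time algorithms for multimarginal optimal transport problems with structure*, Mathematical Programming, 199 (2023).

[2] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Applied Mathematics, 89 (1998).

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001).

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[5] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research, 40 (2015).

[6] A. Del Pia and A. Khajavirad, *The complete edge relaxation for binary polynomial optimization*, ISE Technical Report 25T-011, Lehigh University, 2025.

[7] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Mathematics of Operations Research, 46 (2021).

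[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, Journal of the ACM, 62 (2015).

[9] M. X. Goemans, *Smallest compact formulation for the permutahedron*, Mathematical Programming, 153 (2015).

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing, 45 (2016).

[11] L. Guth, N. Solomon, and H. Wang, *Incidence estimates for well spaced tubes*, Geometric and Functional Analysis, 29 (2019).

[12] T. He and M. Tawarmalani, *MIP relaxations in factorable programming*, SIAM Journal on Optimization, 34 (2024).

[13] E. Horowitz and S. Sahni, *Computing partitions with applications to the knapsack problem*, Journal of the ACM, 21 (1974).

[14] J. Huchette and J. P. Vielma, *A combinatorial approach for small and strong formulations of disjunctive constraints*, Mathematics of Operations Research, 44 (2019).

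[15] J. Kim, J.-P. P. Richard, and M. Tawarmalani, *Piecewise polyhedral relaxations of multilinear optimization*, SIAM Journal on Optimization, 34 (2024).

[16] P. K. Kothari, R. Meka, and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, in Proceedings of the 49th ACM Symposium on Theory of Computing, 2017.

[17] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel Journal of Mathematics, 55 (1986).

[18] H. L. Montgomery, *The analytic principle of the large sieve*, Bulletin of the American Mathematical Society, 84 (1978).

[19] K. Sundar, H. Nagarajan, J. Linderoth, S. Wang, and R. Bent, *Piecewise polyhedral formulations for a multilinear term*, Operations Research Letters, 49 (2021).

[20] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, 43 (1991).

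[21] H. Zhu, T. He, and M. Tawarmalani, *Axis-aligned relaxations for mixed-integer nonlinear programming*, arXiv:2603.18458, 2026.
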